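# SPARQL with isBlank for a Web of Linked Data: A Dichotomy for Monotonicity and Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartig showed that a core SPARQL query over a potentially infinite Web of Linked Data is eventually computable under full-Web semantics exactly when it is monotonic. The core fragment omits the standard test `isBlank`. On the Web this test matters, because all triples about a blank node lie in one finite document. We determine when Hartig's theorem survives its addition. We consider Webs in which ground triples are unrestricted, while the structures formed by blank nodes come from an arbitrary set of templates with a finite fixed vocabulary and independently fillable slots. The theorem holds on these Webs if and only if, for every $r$, the templates contain only boundedly long chains of slots with consecutive distances at most $r$. Otherwise, for instance with unbounded RDF containers or lists, monotonic queries define every arithmetical set on one fixed Web. Over all Webs, eventual computability is $\Pi^1_1$-complete, and it remains $\Pi^1_1$-hard for queries known to be monotonic. The same boundary determines whether monotonicity guarantees eventual computability under the reachability criteria $c_{\mathsf{All}}$ and $c_{\mathsf{Match}}$.

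## 1 Introduction

A system that queries the Web of Linked Data sees finitely many documents at any moment, although servers may generate infinitely many. A realistic goal for such a system is *eventual computability*: it reports only correct solutions, and it reports each of them after finitely many steps. Hartig [9] showed that a core SPARQL query over the whole Web admits such an execution if and only if it is monotonic.

Hartig's data model requires documents to be finite and blank nodes to be local to their document. The second requirement has no effect on that theorem, because a core expression cannot tell a blank node from a fresh URI. Standard SPARQL can, by means of the filter `isBlank` [14]. This filter gives a query access to a closed world: whoever has seen a blank node has seen everything that the Web says about it.

**Example 1.** Consider the expression
$$\bigl((?p,\mathsf{address},?a)\ \mathrm{FILTER}\ \mathrm{isBlank}(?a)\bigr)\ \mathrm{OPT}\ (?a,\mathsf{postcode},?z).$$
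Adding a triple to an RDF graph may invalidate a solution without a postcode. Adding a *document* to a Web cannot. The query is therefore monotonic, and a system may report its solutions as it finds them.

It is tempting to conclude that `isBlank` simply makes more queries monotonic, and hence eventually computable. We ask whether monotonicity still suffices, and on which Webs.

**Contributions.** The following example shows that it does not always suffice.

**Example 2.** Call a blank node $b$ a *container* if the set of objects of the triples $(b,\mathsf{member},x)$ is nonempty, and compare containers by these sets. SPARQL with `isBlank` can test the following condition:

> Either two containers are incomparable under inclusion, or there is a container and every container is strictly included in another one.

The condition is monotonic. Incomparable containers remain incomparable when documents are added. If the second alternative holds, there are arbitrarily large containers. Any added container is finite, so it is incomparable with one of them or strictly included in one.

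Now let the $n$-th document of a Web hold a container with members $u_0,\dots,u_n$. The condition is true on this Web and false on each of its finite subwebs. No finite number of lookups justifies reporting it.

Our main result identifies the blank-node structures that cause this failure. We describe what publishers may produce by a *profile*, a set of templates whose slots can be filled with arbitrary URIs or literals. Apart from admitting all ground triples and having a finite fixed vocabulary, a profile is arbitrary. We call it *thin* if, for each $r$, it has only boundedly long chains of slots with consecutive distances at most $r$, and *thick* otherwise. We prove the following.

- Under full-Web semantics, monotonicity and eventual computability coincide on the Webs of a profile if and only if the profile is thin (Theorem 1).
- Every thick profile admits a single Web on which monotonic queries define all arithmetical sets (Theorem 2).
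- For decidable profiles, eventual computability is a $\Pi^0_2$ property in the thin case and is $\Pi^1_1$-complete in the thick case. Satisfiability and monotonicity show a corresponding gap (Theorem 3).
- For thin profiles, monotonicity implies eventual computability under every reachability criterion. For thick profiles, this fails under both $c_{\mathsf{All}}$ and $c_{\mathsf{Match}}$ (Theorem 4).

**Related Work.** Computation over the Web was formalized by Abiteboul and Vianu [1] and by Mendelzon and Milo [11]. Eventual computability comes from [1], where it is studied for first-order logic and Datalog. The result closest to ours is Hartig's Theorem 1 [9]. Its equivalence between monotonicity and eventual computability follows from our Theorem 1 for the profile without blank nodes. Later work on Web-safeness, such as [10], concerns terminating executions.

Arenas and Ugarte [4] use interpolation to obtain preservation results for SPARQL over possibly infinite graphs. Such methods rest on compactness, which fails for Webs once blank nodes can be recognized. Zhang, Van den Bussche, and Picalausa [16] delineate the undecidable cases of SPARQL satisfiability over finite graphs, where the problem is recursively enumerable. Example 1 resembles the scoped negation of Polleres, Feier, and Harth [13], with a blank node taking the place of an explicit scope.

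We borrow several ideas. The name *molecule* comes from Ding et al. [6]. Defining the natural numbers by quantifying over finite sets is classical. Making a sentence monotonic by letting it accept every visibly inconsistent structure goes back to Tait [15]. Gaifman locality is an established tool for preservation theorems on classes of finite structures [5]. We combine it with compactness to treat infinite structures whose components are finite.

**Structure of the paper.** Section 2 recalls Hartig's framework, and Section 3 defines profiles. Sections 4 and 5 present the results for full-Web and reachability-based semantics. Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

*Terms* are of three sorts, given by disjoint countably infinite sets $\mathcal U$ (URIs), $\mathcal B$ (blank nodes), and $\mathcal L$ (literals). URIs and literals are *names*. A *graph* is a possibly infinite set of triples from $(\mathcal U\cup\mathcal B)\times\mathcal U\times(\mathcal U\cup\mathcal B\cup\mathcal L)$. A triple is *ground* if it has no blank node.

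*Core expressions* are built from triple patterns without blank nodes by AND, UNION, OPT, and FILTER. Filter conditions are Boolean combinations of $?x=c$, $?x={?y}$, and $\mathrm{bound}(?x)$. We use the set semantics $[\![P]\!]_G$ of [9,12]. In this paper an *expression* may also use the condition $\mathrm{isBlank}(?x)$, which a valuation $\mu$ satisfies if $\mu(?x)$ is defined and belongs to $\mathcal B$.

A *renaming* is an injective, sort-preserving map $\pi$ from terms to terms. If $\pi$ fixes the constants of $P$, then $[\![P]\!]_{\pi(G)}=\pi([\![P]\!]_G)$.

A *Web* is a tuple $W=(D,\mathit{data},\mathit{adoc})$. Here $D$ is a countable set of documents, $\mathit{data}$ assigns a finite graph to each document, and $\mathit{adoc}$ is a partial surjection from $\mathcal U$ onto $D$. Different documents share no blank node. (The formula in [9, Definition 1] has an inequality in place of disjointness. We follow the accompanying text and the proofs in [9].) The union of all documents' data is $\mathrm{AllData}(W)$. An *induced subweb* retains some of the documents, with their data and the URIs that lead to them. The *full-Web query* of an expression $P$ is
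$$\mathcal Q^P(W)=[\![P]\!]_{\mathrm{AllData}(W)}.$$

An *LD machine* is a Turing machine that accesses $W$ only through lookups. Looking up $u$ returns $\mathit{data}(\mathit{adoc}(u))$, or reports that $\mathit{adoc}(u)$ is undefined. On a class of Webs, a query $q$ is

- *satisfiable* if $q(W)\neq\varnothing$ for some $W$ in the class;
- *monotonic* if $q(W_1)\subseteq q(W_2)$ whenever both Webs are in the class and $W_1$ is an induced subweb of $W_2$;
- *eventually computable* if one LD machine, on every $W$ in the class, outputs only elements of $q(W)$ and outputs each of them after finitely many steps.

## 3 Modeling the Use of Blank Nodes

### 3.1 Molecules

Link two triples of a graph if they share a blank node. This divides the graph into connected *components*, with each ground triple forming a component of its own. A *molecule* is a finite graph with exactly one component. We write $G\sqsubseteq H$ if $G$ is a union of components of $H$.

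Every component of $\mathrm{AllData}(W)$ lies within one document and is therefore a molecule. If $W_1$ is an induced subweb of $W_2$, then $\mathrm{AllData}(W_1)\sqsubseteq\mathrm{AllData}(W_2)$. Conversely, every pair $G\sqsubseteq H$ with finite components arises in this way, by giving each molecule its own document.

### 3.2 Profiles

**Definition 1.** A **template** is obtained from a molecule by replacing some occurrences of names with pairwise distinct **slots**. An **instance** is obtained by renaming the blank nodes injectively and filling every slot with a name, which must be a URI in subject or predicate position. Different slots may receive the same name.

**Definition 2.** A **profile** is a set $\mathcal C$ of templates that contains the single-triple template with three slots and mentions only a finite set $V$ of names, its **vocabulary**. A **$\mathcal C$-graph** is a graph whose components are instances of templates in $\mathcal C$. A **$\mathcal C$-Web** is a Web $W$ for which $\mathrm{AllData}(W)$ is a $\mathcal C$-graph.

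The profile of all templates without names describes the class of all Webs. By Section 3.1, $\mathcal Q^P$ is monotonic on $\mathcal C$-Webs exactly when $[\![P]\!]_G\subseteq[\![P]\!]_H$ for all $\mathcal C$-graphs $G\sqsubseteq H$.

Two blank nodes are adjacent if they occur in a common triple. This defines a distance between blank nodes. The *anchor* of a triple with a blank node is its subject if that is blank, and its object otherwise. In a template with blank nodes, the distance between two slots is the distance between the anchors of their triples.

**Definition 3.** An **$r$-chain** is a sequence of distinct slots of one template in which consecutive slots have distance at most $r$. A profile is **thin** if, for every $r$, the lengths of its $r$-chains are bounded. Otherwise it is **thick**.

**Example 3.** A profile with containers of every size, having a slot for each member, has arbitrarily long $0$-chains. A profile with RDF lists of every length, having a slot for each entry, has arbitrarily long $1$-chains. Both are thick.

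A profile with boundedly many slots per template is thin, however large and complicated its blank-node structures are. Thin profiles may also have unboundedly many slots. An example is the profile whose $n$-th template is a path of blank nodes with $n$ slots, spaced $n$ apart.

## 4 Full-Web Semantics

### 4.1 Monotonicity and Computability

We first isolate the property that Example 2 lacks. A query $q$ is *finitely witnessed* on a class of Webs if, for every $W$ in the class, each $\mu\in q(W)$ belongs to $q(W')$ for some finite induced subweb $W'$ of $W$.

**Proposition 1.** *For every profile $\mathcal C$, a query $\mathcal Q^P$ is eventually computable on $\mathcal C$-Webs if and only if it is monotonic and finitely witnessed on $\mathcal C$-Webs.*

For simple expressions, including that of Example 1, finite witnesses always exist.

**Proposition 2.** *If no OPT in $P$ occurs inside the right operand of another OPT, then $\mathcal Q^P$ is finitely witnessed on all Webs.*

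For arbitrary expressions, the answer depends on the profile.

**Theorem 1.** *For every profile $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is thin.*
2. *Every query $\mathcal Q^P$ that is monotonic on $\mathcal C$-Webs is eventually computable on $\mathcal C$-Webs.*
3. *Every query $\mathcal Q^P$ that is monotonic on all Webs is eventually computable on $\mathcal C$-Webs.*

For a core expression, blank nodes can be replaced by fresh URIs. Its monotonicity and eventual computability can therefore be tested on Webs without blank nodes, whose profile is thin. This recovers Hartig's equivalence.

The positive part of Theorem 1 rests on the next lemma. It says that, in a thin profile, a solution without a finite witness can be destroyed by publishing more documents.

**Lemma 1.** *Let $\mathcal C$ be thin, and let $G_1\sqsubseteq G_2\sqsubseteq\cdots$ be finite $\mathcal C$-graphs with union $G$. Suppose that $\mu\in[\![P]\!]_G$ but $\mu\notin[\![P]\!]_{G_n}$ for all $n$. Let $K$ be a set of terms that contains $V$, the constants of $P$, and the values of $\mu$, and that omits infinitely many terms of each sort. Then there are a renaming $\pi$ fixing $K$ pointwise and a $\mathcal C$-graph $H$ such that*
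$$\pi(G)\sqsubseteq H,\qquad \mu\in[\![P]\!]_{\pi(G)},\qquad \mu\notin[\![P]\!]_H.$$

A direct compactness argument may produce infinite components, which fit into no document. We instead apply compactness only to the neighborhoods of slots. We then realize the resulting model by refilling copies of templates that already occur in $G$.

### 4.2 Querying Webs of a Thick Profile

A Web is *computable* if an algorithm can answer its lookups, as a data-generating server would. On such a Web, an eventually computable query has a recursively enumerable result. With `isBlank`, monotonic queries reach every level of the arithmetical hierarchy.

**Theorem 2.** *Let $\mathcal C$ be thick. There are a $\mathcal C$-Web $W_{\mathbb N}$ and distinct URIs $u_0,u_1,\dots$ with the following property. For every arithmetical set $A\subseteq\mathbb N$, some query $\mathcal Q^P$ is monotonic on all Webs, is empty on every finite induced subweb of $W_{\mathbb N}$, and satisfies*
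$$\mathcal Q^P(W_{\mathbb N})=\bigl\{\{?x\mapsto u_n\}\mid n\in A\bigr\}.$$
*If $\mathcal C$ is decidable, then $W_{\mathbb N}$ and the sequence $(u_n)$ can be chosen computable.*

### 4.3 Decision Problems

Fix a profile $\mathcal C$. The problems Satisfiability($\mathcal C$), Monotonicity($\mathcal C$), and Computability($\mathcal C$) take an expression $P$ as input. They ask whether $\mathcal Q^P$ is, respectively, satisfiable, monotonic, or eventually computable on $\mathcal C$-Webs.

For core expressions over all Webs, Gödel's completeness theorem places the first problem in $\Pi^0_1$ and the other two in $\Sigma^0_1$. With `isBlank` we obtain the following.

**Theorem 3.** *Let $\mathcal C$ be a decidable profile. Then:*

| Problem | $\mathcal C$ thin | $\mathcal C$ thick |
|---|---|---|
| Satisfiability($\mathcal C$) | in $\Sigma^0_2$ | $\Sigma^1_1$-complete |
| Monotonicity($\mathcal C$) | in $\Pi^0_2$ | $\Pi^1_1$-complete |
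| Computability($\mathcal C$) | in $\Pi^0_2$ | $\Pi^1_1$-complete |

*In the thick case, Computability($\mathcal C$) remains $\Pi^1_1$-hard under the promise that $\mathcal Q^P$ is monotonic on all Webs.*

The right column applies to the class of all Webs. Thus every eventually computable core query has a finite, checkable proof of this fact, while no sound effective proof system can provide such proofs for all eventually computable queries with `isBlank`.

## 5 Reachability-Based Semantics

A *reachability criterion* is a computable predicate $c(t,u,P)$ on triples, URIs, and expressions [9]. Fix a finite, nonempty set $S$ of seed URIs. The documents to which the seeds lead are reachable. If a reachable document contains a triple $t$ with a URI $u$ such that $c(t,u,P)$ holds, then $\mathit{adoc}(u)$, if defined, is reachable too. The query $\mathcal Q^{P,S}_c$ evaluates $P$ over the data of the reachable documents.

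The criterion $c_{\mathsf{All}}$ always holds. The criterion $c_{\mathsf{Match}}$ holds when $t$ matches a triple pattern of $P$.

Under these semantics monotonicity need not be necessary for computability [9]. Whether it is sufficient again depends on the profile.

**Theorem 4.** *Let $\mathcal C$ be a profile and $S$ a finite, nonempty set of seeds.*

1. *If $\mathcal C$ is thin, then, for every criterion $c$, every query $\mathcal Q^{P,S}_c$ that is monotonic on $\mathcal C$-Webs is eventually computable on $\mathcal C$-Webs.*
2. *If $\mathcal C$ is thick and $c\in\{c_{\mathsf{All}},c_{\mathsf{Match}}\}$, then some query $\mathcal Q^{P,S}_c$ is monotonic on all Webs but not eventually computable on $\mathcal C$-Webs.*

## 6 Conclusions

Finite documents and local blank nodes become significant as soon as a query can recognize a blank node. They make some uses of negation safe. They also let a monotonic query depend on infinitely many documents, and this happens exactly for the thick profiles. Ordinary containers and lists already suffice. A system that supports `isBlank` and nested OPT therefore cannot take monotonicity as a guarantee that every solution will eventually appear.

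Our classification assumes that ground triples are unrestricted and that slots are filled independently. We leave open the corresponding boundary for templates that force several slots to carry the same name.

## Appendix

Appendix A collects the tools from logic. Appendix B contains the proofs, ordered so that each uses only earlier ones.

## A SPARQL and First-Order Logic

Formulas about a graph use a ternary predicate $T$ for its triples, a unary predicate $\mathrm{Blank}$, equality, and constants. Quantifiers range over the terms of the graph. The following translations are essentially known [2,3,16]. We include them because we need infinite graphs and have no projection.

**Lemma 2.** *For every expression $P$ and set $X$ of its variables, one can compute a formula $\varphi_{P,X}$ that defines, in every graph, the solutions of $P$ with domain $X$.*

*Proof.* We use induction on $P$. Triple patterns and UNION are immediate. For AND, take $\bigvee_{X_1\cup X_2=X}(\varphi_{P_1,X_1}\wedge\varphi_{P_2,X_2})$. For OPT, add the disjunct
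$$\varphi_{P_1,X}\wedge\neg\bigvee_Y\exists(Y\setminus X)\,\varphi_{P_2,Y}.$$
For FILTER, conjoin the condition, after replacing atoms with a variable outside $X$ by false and the remaining bound-atoms by true. ∎

**Lemma 3.** *Let $tp$ be a triple pattern. Let $\theta$ be a formula whose constants are URIs and whose free variables occur in $tp$. One can compute an expression $E(tp,\theta)$, containing a triple pattern of three distinct variables, such that for every graph $G$,*
$$[\![E(tp,\theta)]\!]_G=\{\mu\in[\![tp]\!]_G\mid G\models\theta[\mu]\}.$$

*Proof.* Both sides are empty on the empty graph, so let $G\ne\varnothing$. Below, $?a,?b,?c$ are fresh at each use. Put
$$P_1-P_2=\bigl(P_1\ \mathrm{OPT}\ (P_2\ \mathrm{AND}\ (?a,?b,?c))\bigr)\ \mathrm{FILTER}\ \neg\mathrm{bound}(?a).$$
Its solutions are those of $P_1$ that are compatible with no solution of $P_2$. Let $\mathrm{Dom}(?x)$ be the union of $(?x,?a,?b)$, $(?a,?x,?b)$, and $(?a,?b,?x)$.

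We construct $P_\theta$ whose solutions bind the free variables of $\theta$ and restrict to exactly the satisfying assignments. All its other variables are fresh.

- A $T$-atom becomes a triple pattern. Any other atom, which we may assume contains a variable, becomes a filter on a conjunction of Dom expressions.
- Conjunction becomes AND.
- Existential quantification renames the quantified variable to a fresh one.
- Negation becomes $P'-P_\theta$, where $P'$ is the conjunction of $(?a,?b,?c)$ and of $\mathrm{Dom}(?x)$ for all free variables $x$.

Finally, set $E(tp,\theta)=tp-P_{\neg\theta}$. ∎

We write $\equiv_q$ for agreement on all sentences of quantifier rank at most $q$. Besides compactness, completeness, and the Löwenheim–Skolem theorem, we use the following facts. They hold for finite and infinite structures over a finite relational signature.

**Fact 1** (see [7]). The relation $\equiv_q$ has finitely many classes and is characterized by the $q$-round Ehrenfeucht–Fraïssé game. Consequently, two disjoint unions are $\equiv_q$-equivalent if, for each $\equiv_q$-class, they have equally many summands in it or both have at least $q$.

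**Fact 2** (Gaifman [8]). Every sentence is equivalent to a Boolean combination of sentences of the following form: there are $m$ elements whose radius-$\rho$ balls are pairwise disjoint, each of which satisfies a formula $\psi(x)$ within its own ball. Distances refer to the Gaifman graph, which joins elements that occur in a common tuple.

## B Proofs

### B.1 Proof of Proposition 1

**If:** The machine looks up all URIs in turn. After each lookup it evaluates $P$ on the retrieved data and outputs the new solutions. The retrieved documents form an induced subweb, so monotonicity makes every output correct. Every finite set of documents is eventually retrieved. Finite witnesses and monotonicity therefore ensure that every solution is output.

**Only if:** Let $M$ eventually compute $\mathcal Q^P$ on $\mathcal C$-Webs. Let $W$ be a $\mathcal C$-Web and $\mu\in\mathcal Q^P(W)$. On $W$, the machine outputs $\mu$ after looking up a finite set $Z$ of URIs. It behaves identically up to this point on the finite subweb induced by the retrieved documents. Thus $\mu$ has a finite witness.

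Now let $W$ be an induced subweb of a $\mathcal C$-Web $W_2$. Keep the documents of $W_2$, but change its map $\mathit{adoc}$ so that it agrees with that of $W$ on $Z$ and maps $\mathcal U\setminus Z$ onto all documents. The machine again outputs $\mu$. Since the data is unchanged, $\mu\in\mathcal Q^P(W_2)$. ∎

### B.2 Proof of Proposition 2

We show by induction that each $\mu\in[\![P]\!]_G$ has a finite $F\subseteq G$ such that $\mu\in[\![P]\!]_{G'}$ whenever $F\subseteq G'\subseteq G$. The only case that is not immediate is a solution of $P_1\ \mathrm{OPT}\ P_2$ that comes from $P_1$ and has no compatible solution of $P_2$. Since $P_2$ has no OPT, we have $[\![P_2]\!]_{G'}\subseteq[\![P_2]\!]_G$. Hence the set $F$ for $P_1$ works. Finitely many documents cover $F$. ∎

### B.3 Proof of Lemma 1

We represent a $\mathcal C$-graph so that its templates are separated from the names in their slots.

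The *skeleton* of a family of templates is their disjoint union, viewed as a relational structure. Its elements are the triples, blank nodes, and slots. For $i=1,2,3$, a binary relation links a triple to the blank node or slot in its position $i$. Unary predicates record the kind of each element, which slots are in object position, and which names of $V$ occupy which positions of a triple.

A *filled skeleton* adds a countable set of names, with predicates for their sorts, and a binary relation that assigns an admissible name to each slot. We allow finitely many further unary predicates, called *marks*. In particular, every name in $V$ and every other constant of interest has a mark of its own.

A filled skeleton describes a $\mathcal C$-graph, whose triples are first-order definable in it. Conversely, choosing a template for each molecule of a $\mathcal C$-graph gives a filled skeleton that describes it.

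The *depth* of an element is its Gaifman distance from the set of all names and slots. Given $R$, the *rim* is the substructure of elements of depth at most $R$. Removing the names from the rim leaves finite connected structures, each containing a slot, which we call *pieces*. We number the slots of each piece by unary predicates. Given $q$, the *type* of a piece is the $\equiv_q$-class of this numbered structure.

**Lemma 4.** *Let $\mathcal C$ be thin and $\varphi$ a sentence about filled skeletons with templates from $\mathcal C$. There are $R$ and $q\geq1$ such that:*

1. *Two filled skeletons agree on $\varphi$ if their skeletons are $\equiv_q$-equivalent and their rims are $\equiv_q$-equivalent.*
2. *There are finitely many types of pieces.*
3. *Suppose two structures consist of the same names and of filled pieces. If their pieces correspond bijectively, preserving types and the names in equally numbered slots, then the structures are $\equiv_q$-equivalent.*

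*Proof.* (1) Apply Fact 2 to $\varphi$. Consider one of the resulting sentences, with parameters $m$ and $\rho$, and put $g=2\rho+1$. For any $m$ witnesses, one of the intervals $(jg,(j+1)g]$ with $0\le j\le m$ contains none of their depths. Elements with depths on opposite sides of this interval have disjoint $\rho$-balls. The sentence is therefore equivalent to the disjunction, over $0\le j,m'\le m$, of the conjunction of these two statements:

- there are $m'$ witnesses of depth at most $jg$, with pairwise disjoint balls;
- there are $m-m'$ witnesses of depth greater than $(j+1)g$, with pairwise disjoint balls.

For $R\ge mg+\rho$, the first is a first-order statement about the rim. The balls in the second contain no slot or name. Moreover, the depth of a skeleton element is its distance from the slots within the skeleton. So the second is a first-order statement about the skeleton. Choose $R$ and $q$ large enough for the finitely many statements that arise.

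(2) A template without blank nodes has at most three slots. Consider a piece of any other template, and put $r=2R+1$. Every element of the piece is within $R$ steps of one of its slots. Hence any two of its slots are connected by a sequence of slots with consecutive Gaifman distances at most $r$ in the skeleton. The slot distance of Section 3.2 is no larger than this Gaifman distance.

Joining slots of distance at most $r$ thus gives a connected graph on the slots of the piece. Its paths are $r$-chains, and the neighbors of any one slot form a $2r$-chain. Thinness bounds its path lengths and degrees, and therefore its size. So all numbered pieces share one finite signature, and Fact 1 applies.

(3) In the Ehrenfeucht–Fraïssé game, Duplicator copies moves on names and follows a winning strategy within each pair of corresponding pieces. These strategies match equally numbered slots, so the filling relation is preserved. ∎

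We now prove Lemma 1.

**Step 1: Preparation.** Discarding an initial segment, assume that $G_1$ contains all values of $\mu$. Choose a filled skeleton $\mathfrak A$ for $G$, with name set $\mathcal U\cup\mathcal L$ and skeleton $\mathfrak S$. Mark $V$, the constants of $P$, and the values of $\mu$. Keeping all names but only the templates for $G_n$ gives $\mathfrak A_n$, with finite skeleton $\mathfrak S_n$.

By Lemma 2, a sentence $\varphi$ states that $\mu$ is a solution of $P$ in the described graph. It is false in every $\mathfrak A_n$. Take $R$ and $q$ from Lemma 4.

Fix a representative of each type of piece in $\mathfrak A$. Let $\mathfrak R$ be the rim of $\mathfrak A$ with each piece replaced by a copy of its representative, filled with the same names. Let $\mathfrak R_n$ consist of all names and the pieces that come from $\mathfrak A_n$. By Lemma 4(3), $\mathfrak R_n$ is $\equiv_q$-equivalent to the rim of $\mathfrak A_n$.

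Call a type of piece, or an $\equiv_q$-class of templates, *frequent* if it occurs infinitely often in $\mathfrak S$. There are finitely many types and classes. Passing to a subsequence, we may assume:

- (i) All $\mathfrak R_n$ are $\equiv_q$-equivalent.
- (ii) $\mathfrak S_1$ contains all pieces of non-frequent type, all templates of non-frequent class, and at least $q$ templates of each frequent class.

**Step 2: Compactness for the rim.** Let $\Gamma$ consist of all sentences, with constants for the elements of $\mathfrak R$, that hold in $\mathfrak R_n$ for all sufficiently large $n$. For each frequent type $\tau$, introduce infinitely many new constants. Add sentences stating that they differ from each other and from the old constants, and that each lies in a piece isomorphic to the representative of $\tau$. This is expressible because the representative is finite.

Every finite subset of these sentences can be satisfied in a sufficiently large $\mathfrak R_n$. Hence they have a countable model $\mathfrak R^*$, which contains $\mathfrak R$. Each of the following is expressed by sentences of $\Gamma$:

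- the structure consists of names and admissibly filled copies of the finitely many representatives;
- each piece of $\mathfrak R$ is a whole piece;
- there are no further pieces of non-frequent type.

Thus $\mathfrak R^*$ extends $\mathfrak R$ by countably many new names and by countably infinitely many new pieces of each frequent type, and by nothing else. By (i), $\mathfrak R^*\equiv_q\mathfrak R_1$.

**Step 3: Realizing the new pieces.** Let $\mathfrak S'$ be the disjoint union of $\mathfrak S$ and a fresh copy of $\mathfrak S\setminus\mathfrak S_1$. The copy contains no marked blank node. By (ii), it has countably infinitely many pieces of each frequent type and no other pieces.

Match the pieces of the copy bijectively with the new pieces of $\mathfrak R^*$, preserving types. Fill each slot of the copy with the name in the corresponding slot of $\mathfrak R^*$. Every slot lies in exactly one piece, and the type of that piece records whether the slot is in object position. The filling is therefore well defined and admissible. Keep the original filling of $\mathfrak S$.

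We obtain a filled skeleton $\mathfrak A'$ with the names of $\mathfrak R^*$. By Lemma 4(3),
$$\operatorname{rim}(\mathfrak A')\equiv_q\mathfrak R^*\equiv_q\mathfrak R_1\equiv_q\operatorname{rim}(\mathfrak A_1).$$
By (ii) and Fact 1, $\mathfrak S'\equiv_q\mathfrak S_1$. Lemma 4(1) shows that $\varphi$ is false in $\mathfrak A'$.

**Step 4: Returning to RDF terms.** Map the original terms, the new names, and the new blank nodes injectively to terms of the same sort, fixing $K$. This is possible because $K$ omits infinitely many terms of each sort. Let $\pi$ be the restriction of this map to the original terms, and let $H$ be the image of the graph described by $\mathfrak A'$.

Then $H$ is a $\mathcal C$-graph, $\pi(G)\sqsubseteq H$, and $\mu\notin[\![P]\!]_H$. Since $\pi$ fixes the constants of $P$ and the values of $\mu$, we also have $\mu\in[\![P]\!]_{\pi(G)}$. ∎

### B.4 Proof of Theorem 2

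All graphs in this section have finite components, but they need not be $\mathcal C$-graphs unless stated. A formula is *persistent* if, whenever it holds of terms of $G$, it holds of them in every $H\sqsupseteq G$. The special URIs introduced below, including $u_0,u_1,\dots$, are distinct and lie outside $V$.

**Lemma 5.** *If $\mathcal C$ is thick, there are persistent formulas $\mathrm{Err}$, $\mathrm{Num}(x)$, and $\mathrm{Succ}(x,y)$, and a $\mathcal C$-graph $G^{\circ}$, such that:*

1. *In every graph where Err fails, Succ is an injective partial function that never takes the value $u_0$, and every element of Num is reached from $u_0$ in finitely many Succ-steps.*
2. *In $G^{\circ}$, Err fails, Num is $\{u_n\mid n\in\mathbb N\}$, and Succ is $\{(u_n,u_{n+1})\mid n\in\mathbb N\}$. This remains so after adding ground triples whose predicate is not the URI $\mathsf{succ}$.*
3. *If Err holds in $G$, it holds in some finite $G'\sqsubseteq G$.*

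*Proof.* Fix $r$ for which $\mathcal C$ has arbitrarily long $r$-chains. The *slot graph* of a template joins distinct slots of distance at most $r$. Reserve URIs $\mathsf{pad},\alpha,\beta$. Call a name *plain* if it lies outside $V\cup\{\mathsf{pad},\alpha,\beta\}$. A blank node *carries* the names in the triples of which it is the anchor.

Being plain, carrying a name, and having distance at most $r$ are first-order definable. Passing to $H\sqsupseteq G$ changes neither the names that a blank node of $G$ carries nor the blank nodes near it.

Once Succ is defined, let $\mathrm{Err}_0$ state that Succ is not functional, is not injective, or takes the value $u_0$.

*Case 1: The slot graphs have unbounded degree.* Put $\mathrm{Succ}(x,y)=T(x,\mathsf{succ},y)$ and $\mathrm{Err}=\mathrm{Err}_0$. For a blank node $b$, let $N_b$ be the finite set of plain names carried by blank nodes within distance $r$ of $b$. Let $\mathrm{Num}(x)$ state that, for some blank node $b$,
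$$u_0,x\in N_b\quad\text{and}\quad\forall y\in N_b\setminus\{x\}\ \exists z\in N_b\ \mathrm{Succ}(y,z).$$
These formulas are persistent.

Suppose Err fails and $b$ witnesses $\mathrm{Num}(x)$. The Succ-walk from $u_0$ never repeats a term, and it continues inside $N_b$ until it meets $x$. Since $N_b$ is finite, it does meet $x$. This proves (1).

Let $G^{\circ}$ contain all triples $(u_n,\mathsf{succ},u_{n+1})$. For each $n$, add an instance in which $n+1$ slots, with anchors within distance $r$ of one blank node, hold $u_0,\dots,u_n$. All other slots hold $\mathsf{pad}$. This gives (2).

*Case 2: The slot graphs have bounded degree.* A *cell* is a pair $(b,x)$ such that the blank node $b$ carries the plain name $x$. For two cells, write $(b,x)\to(b',y)$ if there are blank nodes $e$ carrying $\alpha$ and $e'$ carrying $\beta$ such that consecutive members of $b,e,e',b'$ have distance at most $r$. Define:

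- $\mathrm{Succ}(x,y)$: there are cells with $(b,x)\to(b',y)$;
- $\mathrm{Num}(x)$: some cell $(b,x)$ has no $\to$-successor;
- $\mathrm{Err}$: $\mathrm{Err}_0$ holds, or some cell has two $\to$-successors, or some cell $(b,x)$ with $x\ne u_0$ has no $\to$-predecessor.

The relation $\to$ stays within a molecule and depends only on that molecule. Hence these formulas are persistent.

Suppose Err fails and $(b,x)$ has no successor. Starting there, we can walk backwards as long as the current name is not $u_0$. After $j$ steps, the unique maximal forward path from the current cell has length exactly $j$. So no cell repeats. The molecule is finite, and the walk therefore reaches a cell with name $u_0$. This proves (1).

The slot graphs have arbitrarily large connected components and bounded degree, so they have arbitrarily long shortest paths. For each $n$, some template thus has slots $s_0,\dots,s_{3n}$ such that $s_i$ and $s_j$ have distance at most $r$ exactly when $|i-j|\le1$. Their anchors $b_i$ are distinct. For nonconsecutive slots this is clear, and for consecutive slots some third slot is within distance $r$ of exactly one of them.

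Fill these slots with
$$u_0,\alpha,\beta,u_1,\alpha,\beta,\dots,u_n,$$
and all other slots with $\mathsf{pad}$. The cells of this instance are the pairs $(b_{3i},u_i)$, and $\to$ leads from each precisely to the next. Let $G^{\circ}$ be the disjoint union of these instances. This gives (2).

In both cases, every alternative in Err is witnessed by finitely many molecules, which proves (3). ∎

**Encoding arithmetic.** We write arithmetic relationally, with zero, successor, ternary relations Add and Mul, and an additional unary relation $X$. For each $J\in\{\mathrm{Add},\mathrm{Mul},X\}$ of arity $k$ and each sign $\epsilon\in\{+,-\}$, reserve URIs $p^{J,\epsilon}_1,\dots,p^{J,\epsilon}_k$. Put
$$J^\epsilon(x_1,\dots,x_k)=\exists w\bigwedge_{i=1}^k T(w,p^{J,\epsilon}_i,x_i).$$
These persistent formulas say that a tuple has been declared to be in $J$, or declared not to be in $J$. For an arithmetic formula $\psi$, obtain $\psi^*$ by restricting quantifiers to Num and replacing zero, successor, and each $J$ by $u_0$, Succ, and $J^+$.

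Let Bad be the persistent sentence
$$\mathrm{Err}\vee\bigvee_J\exists\bar x\,\bigl(J^+(\bar x)\wedge J^-(\bar x)\bigr).$$
Let Full be the conjunction of these statements:

- $u_0$ is in Num, and every element of Num has a Succ-successor in Num;
- for each $J$, every tuple over Num of the right arity satisfies $J^+$ or $J^-$;
- on Num, $\mathrm{Add}^+$ and $\mathrm{Mul}^+$ are graphs of functions that satisfy the recursion equations of addition and multiplication.

Suppose $G\models\mathrm{Full}\wedge\neg\mathrm{Bad}$. By Lemma 5(1), Num is exactly the infinite, nonrepeating Succ-walk from $u_0$. So $G$ represents the standard structure $(\mathbb N,+,\times,Y)$ for some $Y\subseteq\mathbb N$.

**Claim.** *If $G\sqsubseteq H$, $G\models\mathrm{Full}$, and $H\not\models\mathrm{Bad}$, then $H\models\mathrm{Full}$, and both graphs represent the same structure on the same terms.*

By persistence, Bad fails in $G$ too. The infinite walk from $u_0$ in $G$ persists in $H$, where Succ is still functional. By Lemma 5(1), $H$ has no further elements of Num. For each tuple over Num, exactly one of $J^+$ and $J^-$ holds in $G$. That declaration persists, and the opposite one cannot hold in $H$. This proves the claim.

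**The queries.** Let $tp=(?x,\mathsf{type},\mathsf{Number})$. For an arithmetic formula $\psi(x)$, use Lemma 3 to define
$$P[\psi]=E\bigl(tp,\ \mathrm{Bad}\vee(\mathrm{Full}\wedge\mathrm{Num}(x)\wedge\psi^*(x))\bigr).$$
This query is monotonic on all Webs. Indeed, let $G\sqsubseteq H$ and take a solution over $G$. It still matches $tp$ in $H$. If Bad holds in $H$, it is a solution there. Otherwise it satisfies the second disjunct in $G$, and by the claim also in $H$.

For $Y\subseteq\mathbb N$, extend $G^{\circ}$ to a $\mathcal C$-graph $G[Y]$ as follows. Add all triples $(u_n,\mathsf{type},\mathsf{Number})$. For every $J$ and every tuple of numbers of the right arity, add the declaration that is correct in $(\mathbb N,+,\times,Y)$, using a fresh URI $w$. Then $G[Y]$ satisfies $\mathrm{Full}\wedge\neg\mathrm{Bad}$. So $P[\psi]$ returns precisely the $u_n$ for which $(\mathbb N,+,\times,Y)\models\psi(n)$.

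In a finite $G'\sqsubseteq G[Y]$, Bad fails by persistence. Full fails too, since it would make Num infinite. Hence $P[\psi]$ has no solution over $G'$.

Let $W_{\mathbb N}$ have one document for each molecule of $G[\varnothing]$, and take $\psi$ to define $A$. If $\mathcal C$ is decidable, the templates required in Lemma 5 can be found by search. With effectively chosen URIs and blank nodes, the construction is then computable. ∎

### B.5 Proof of Theorem 1

For (1)⇒(2), let $\mathcal Q^P$ be monotonic on $\mathcal C$-Webs. Suppose a solution $\mu$ over a $\mathcal C$-Web has no finite witness. Let $G_n$ be the data of its first $n$ documents. Let $K$ consist of $V$, the constants of $P$, and the values of $\mu$. Lemma 1 gives $\mathcal C$-graphs $\pi(G)\sqsubseteq H$ that contradict monotonicity. So the query is finitely witnessed, and Proposition 1 applies.

The implication (2)⇒(3) is immediate.

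For (3)⇒(1), let $\mathcal C$ be thick. Theorem 2 with $A=\mathbb N$ gives a query that is monotonic on all Webs but not finitely witnessed on $\mathcal C$-Webs. By Proposition 1, it is not eventually computable on $\mathcal C$-Webs. ∎

### B.6 Proof of Theorem 3

**Thin profiles.** By Lemma 2, satisfiability of $\mathcal Q^P$ means that a sentence $\varphi$, computable from $P$, holds in some filled skeleton with templates from $\mathcal C$. The same is true of non-monotonicity. To describe a pair $G\sqsubseteq H$, use a mark for the templates that belong to $G$, and let $\varphi$ require this mark to be constant on each template.

We claim that finitely many different templates suffice to satisfy $\varphi$. Let $\mathfrak A\models\varphi$ have skeleton $\mathfrak S$. Apply Lemma 4, and choose a finite part $\mathfrak S_1$ satisfying (ii) of Section B.3. Outside $\mathfrak S_1$, choose finitely many templates that together cover all frequent classes and contain pieces of all frequent types. Let $\mathfrak S'$ consist of $\mathfrak S_1$ and countably infinitely many copies of each chosen template, with its marks.

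Then $\mathfrak S'\equiv_q\mathfrak S$, and the two skeletons have equally many pieces of each type. Fill $\mathfrak S'$ along a type-preserving bijection of pieces. By Lemma 4, the result satisfies $\varphi$. This proves the claim.

For a finite $\mathcal C_0\subseteq\mathcal C$, the filled skeletons with templates from $\mathcal C_0$ are the countable models of a sentence computable from $\mathcal C_0$. Its consistency with $\varphi$ is a $\Pi^0_1$ condition. Quantifying over $\mathcal C_0$ places satisfiability and non-monotonicity in $\Sigma^0_2$. By Proposition 1 and Theorem 1, Computability($\mathcal C$) equals Monotonicity($\mathcal C$).

**Thick profiles: upper bounds.** Code graphs as sets of natural numbers. Being a $\mathcal C$-graph and the relation $\sqsubseteq$ are arithmetical. First-order satisfaction in countable structures is uniformly $\Delta^1_1$, so $\mu\in[\![P]\!]_G$ is $\Delta^1_1$ by Lemma 2.

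Satisfiability needs only an existential quantifier over graphs. Monotonicity and finite witnessing need only universal quantifiers over graphs, together with number quantifiers. With Proposition 1, this gives the upper bounds.

**Thick profiles: lower bounds.** Call an arithmetic sentence $\psi$ *realizable* if $(\mathbb N,+,\times,Y)\models\psi$ for some $Y\subseteq\mathbb N$. Realizability is $\Sigma^1_1$-hard by the definition of $\Sigma^1_1$. With the notation of Section B.4, put
$$P'[\psi]=E(tp,\ \neg\mathrm{Bad}\wedge\mathrm{Full}\wedge\psi^*).$$

If $\psi$ is not realizable, this query is empty on every Web and hence monotonic. If $Y$ realizes $\psi$, the query has solutions over $G[Y]$. Adding ground triples that declare both $X^+(u_0)$ and $X^-(u_0)$ destroys these solutions. This proves hardness for Satisfiability($\mathcal C$) and Monotonicity($\mathcal C$).

For Computability($\mathcal C$), use $P[\psi]$, which is always monotonic on all Webs. If $Y$ realizes $\psi$, the query has solutions over $G[Y]$, and they have no finite witness. If $\psi$ is not realizable, solutions occur only where Bad holds. By Lemma 5(3) and the form of Bad, they then have finite witnesses. By Proposition 1, the query is eventually computable on $\mathcal C$-Webs exactly when $\psi$ is not realizable. ∎

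### B.7 Proof of Theorem 4

**Case 1.** The machine looks up the seeds and follows accepted links breadth-first. After each lookup it evaluates $P$ on the retrieved data $G_n$ and outputs the new solutions. The retrieved documents form an induced subweb in which all of them are reachable. Monotonicity therefore makes every output correct.

Suppose a solution $\mu$ is never output. Then infinitely many documents are reachable. Their data $G=\bigcup_nG_n$ contains triples $t_1,t_2,\dots$ with distinct URIs $v_i\notin S$ such that $v_i$ occurs in $t_i$ and $c(t_i,v_i,P)$ holds.

We may assume that these triples omit infinitely many terms of each sort. To see this, first pass to a subsequence in which each position is constant or has pairwise distinct values. All but at most three terms then occur only finitely often. Now alternate between selecting a later triple that avoids all terms set aside so far, and setting aside a new term of each sort that is not in a selected triple and occurs only finitely often.

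Let $K$ consist of the terms of the selected triples, $V$, the constants of $P$, and the values of $\mu$. Lemma 1 gives $\pi(G)\sqsubseteq H$, and every $t_i$ belongs to $\pi(G)$. Define a $\mathcal C$-Web $W_2$ with documents $d_j$ and $e_j$ for $j\ge0$:

- $d_j$ holds the molecules of $t_{2j+1}$ and $t_{2j+2}$ in $\pi(G)$, and the $j$-th molecule of $\pi(G)$, omitting any that were placed earlier;
- $e_j$ holds the $j$-th molecule of $H\setminus\pi(G)$, or is empty if there is none;
- the seeds lead to $d_0$, the URI $v_{2j+1}$ leads to $d_{j+1}$, and $v_{2j+2}$ leads to $e_j$.

Let $W_1$ be the subweb induced by the $d_j$. In both Webs all documents are reachable, and their data are $\pi(G)$ and $H$, respectively. So $\mu$ is a solution over $W_1$ but not over $W_2$, contradicting monotonicity.

**Case 2.** Take $P=P[x=x]$ from Section B.4. It contains a triple pattern of three distinct variables, so both criteria accept every link. If $W_1$ is an induced subweb of $W_2$, the same holds for their reachable parts. Since $\mathcal Q^P$ is monotonic on all Webs, so is $\mathcal Q^{P,S}_c$.

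Choose distinct URIs $v_0,v_1,\dots$ with $v_0\in S$, and a further special URI $\mathsf{next}$. Let $v_j$ lead to a document holding the $j$-th molecule of $G[\varnothing]$ and the triple $(v_j,\mathsf{next},v_{j+1})$. The added triples affect none of the formulas in Section B.4.

All documents of this $\mathcal C$-Web are reachable, so the query has a solution. On every finite induced subweb, its result is empty. A machine that reports a solution after finitely many lookups would also report it on the subweb induced by the documents it has retrieved. Hence no LD machine eventually computes the query on $\mathcal C$-Webs. ∎
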